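# The Exact Rate of Rank Revealing QR in Factor Modeling, and Two QR Estimates with Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-dimensional series $y_n=Hx_n+\varepsilon_n$, $n=1,\dots,N$, is driven by white noise and by $p$ factors of strength $K^{1-\delta}$. The thesis [1] estimates the range of $H$ by a Rank Revealing QR (RRQR) decomposition of the stacked sample autocovariances. It gives the rate $K^{(1+\delta)/2}N^{-1/2}$, and the rate $K^{\delta/2}N^{-1/2}$ under an additional hypothesis on the pivots. We prove that, with $q\ge2$ moments, the worst case rate of this estimate is exactly
$$K^{\delta}\Big(\sqrt{\frac{\log 2K}{N}}+\frac{(KN)^{1/q}}{N}\Big)$$
whenever this quantity is bounded. In a given model the error is controlled by a width $\tau$ of the columns of the autocovariance matrix. A split-sample RRQR estimate attains the minimax rate $\tau^{-1}\sqrt{K/N}$ with only two moments and no restriction on the noise spectrum. Under a mild restriction on that spectrum, a QR recursion finds $p$ and attains the optimal rate $K^{\delta/2}N^{-1/2}$ as soon as $K^\delta/N\to0$. It needs two moments, one pass over the data and $O(K)$ memory. All three estimates are consistent in examples where the Eigen Value Decomposition (EVD) estimate is asymptotically orthogonal to the truth.

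## Terminology

1. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|A\|_c$ is the largest Euclidean norm of a column of $A$.
2. $\sigma_i(A)$ is the $i$th largest singular value, $\mathcal R(A)$ is the range, and $A_S$ consists of the columns indexed by $S$. Triangular factors have nonnegative diagonals.
3. For matrices with $p$ orthonormal columns,
$$D(\hat Q,Q)\triangleq\|(I-QQ^\top)\hat Q\|_F=2^{-1/2}\|\hat Q\hat Q^\top-QQ^\top\|_F .$$
4. $\mathcal E$ denotes expectation. Limits are taken as $N\to\infty$, and the model, including $K$, may change with $N$. We write $a\ll b$ for $a=o(b)$. The letters $c,C$ denote positive constants.

## 1. Introduction

Factor modeling seeks a few hidden series that account for the serial dependence of many observed ones. The model is
$$y_n=Hx_n+\varepsilon_n,\qquad n=1,\dots,N,$$
with observations $y_n\in\mathbb R^K$, factors $x_n\in\mathbb R^p$, loading matrix $H$ and white noise $\varepsilon_n$. Only $\mathcal R(H)$ is identifiable, so the target is an orthonormal basis $Q$ of this space.

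Let $\Sigma_{yy}(l)=\mathcal E\{y_{n+l}y_n^\top\}$ and $\tilde\Sigma_{yy}(l)=\frac1{N-l}\sum_{n\le N-l}(y_{n+l}-\bar y)(y_n-\bar y)^\top$, where $\bar y$ is the sample mean. Put
$$M=[\Sigma_{yy}(1)\ \cdots\ \Sigma_{yy}(m)],\qquad \tilde M=[\tilde\Sigma_{yy}(1)\ \cdots\ \tilde\Sigma_{yy}(m)].$$
The columns of $M$ lie in $\mathcal R(H)$. The method of [1] selects $p$ columns of $\tilde M$ by the Hybrid-I algorithm of Chandrasekaran and Ipsen [2] and orthonormalizes them.

Write $\sigma=\sigma_p(M)$. For $N\gg K^{1+\delta}$, the main theorem of the thesis [1, Theorem 6.2] bounds the error by
$$O_P\big(K^{(3-\delta)/2}\sigma^{-1}N^{-1/2}\big). \tag{1.1}$$
This is $K^{(1+\delta)/2}N^{-1/2}$ in the standard case $\sigma\asymp K^{1-\delta}$. A bound smaller by $\sqrt K$ is given there under the "optimistic" hypothesis that the selected columns retain the whole of $\sigma_p(\tilde M)$. The true rate is left undetermined. The thesis closes by proposing the design of a recursive algorithm.

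### 1.1 Outline of the Approach

Bounds on the pivots in terms of singular values lose a factor $\sqrt K$. We replace singular values by widths in the norm $\|\cdot\|_c$. The stopping conditions of Hybrid-I determine the $i$th width up to a factor $i$, whatever the size of the matrix. It then suffices to find the order of $\|\tilde M-M\|_c$, which also accounts for the dependence of the pivots on the data.

The lower bound shows that pivoting really can select a column with the largest order of error. The two new estimates avoid this by choosing directions on one part of the sample and evaluating them on another.

### 1.2 Section Outline

Section 2 gives the assumptions and algorithms, and Section 3 reviews earlier work. Section 4 contains the deterministic bounds. Section 5 treats the model order and Section 6 the loading matrix. Section 7 gives minimax bounds and the comparison with EVD. The mixing inequalities are proved in the Appendix.

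### 1.3 Contributions

Throughout,
$$\omega\triangleq\sqrt{\frac{\log 2K}{N}}+\frac{(KN)^{1/q}}{N}.$$

- **Exact rate.** The unmodified estimate of [1] has error $O_P(pK\omega/\sigma)$, with no constraint linking $K$ and $N$ (Theorem 6.1). With four moments and fixed $p$, this improves (1.1) by the factor $K^{(1-\delta)/2}/\sqrt{\log 2K}$. Both terms of $\omega$ are necessary (Theorem 6.2).
- **Model order.** In the standard case the ratio rule of [1] is consistent for $N\gg K^{1+4\delta}\log^2 2K$, in place of $N\gg K^{5+4\delta}$ (Theorem 5.1).
- **Minimax rate.** A split-sample estimate attains the rate $\tau^{-1}\sqrt{K/N}$ with two moments (Theorems 6.3 and 7.1). This rate is never slower than the general EVD bound, and can be faster by $K^{\delta/2}$.
- **Recursive algorithm.** A one-pass QR recursion attains $K^{\delta/2}N^{-1/2}$ with two moments and no hypothesis on pivots (Theorem 6.4 and Corollary 6.1).

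## 2. Data Model and Summary of Algorithms

### 2.1 Assumptions on the Data

**Regularity conditions.** The numbers $m$, $q\ge2$, $\Psi$ and $C_0$ are fixed. So is $p$, except in Theorems 4.1 and 6.1.

- **(C1)** $\mathcal E\{\varepsilon_{n+l}y_n^\top\}=0$ for $l\ge1$, and $M$ has rank $p$. Hence $\mathcal R(M)=\mathcal R(H)$.
- **(C2)** $\{y_n\}$ is strictly stationary with mean zero, and its $\psi$-mixing coefficients satisfy $\sum_{k\ge1}\psi(k)\le\Psi$.
- **(C3)** $\mathcal E|y_{n,j}|^q\le C_0$ for every coordinate $j$.

With $q=4$ these follow from the $\psi$-mixing form of the assumptions of [1]. We read its moment and mixing bounds as uniform in $K$, as is made explicit in [7, Condition 9]. The $\alpha$-mixing alternative of [1] is treated in the Appendix.

The factors may be correlated with past noise. We write $\Gamma=\mathcal E\{y_ny_n^\top\}$, $\Gamma'=I_m\otimes\Gamma$ and $\Sigma_\varepsilon=\mathcal E\{\varepsilon_n\varepsilon_n^\top\}$. Boundedness of $\Sigma_\varepsilon$ is understood entrywise, as in [3], so its eigenvalues may diverge.

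**Factor strength.** In [1] the singular values of $H$ have order $K^{(1-\delta)/2}$, with $0\le\delta<1$. By [1, Lemma 5.4], $\sigma\asymp K^{1-\delta}$ when the factor-noise covariance is small, and $\sigma\asymp\kappa_{\min}$ when its least singular value $\kappa_{\min}$ dominates $K^{1-\delta}$. Bounds in terms of $\sigma$ cover both cases.

**Definition 2.1.** For a matrix $A$ let
$$w_i(A)\triangleq\min\{\|A-B\|_c:\operatorname{rank}B<i\},\qquad\text{and put}\qquad \tau\triangleq w_p(M).$$

If $\operatorname{rank}B<p$, then $\sigma\le\|M-B\|_F\le\sqrt{mK}\,\|M-B\|_c$. Together with (C3), this gives
$$\sigma/\sqrt{mK}\le\tau\le\|M\|_c\le C\sqrt K. \tag{2.1}$$
Each column of $M$ has the form $H\,\mathcal E\{x_{n+l}y_{n,j}\}$. In the standard case, with factors of bounded variance, the order of $\tau$ therefore lies between $K^{1/2-\delta}$ and $K^{(1-\delta)/2}$. The lower end occurs when a factor affects all series slightly. The upper end occurs when it affects a few series substantially.

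### 2.2 Summary of the Algorithms

Fix an integer $P$ with $p<P\le K$. Let $z_n=(y_{n-1}^\top,\dots,y_{n-m}^\top)^\top$, so that $M=\mathcal E\{y_nz_n^\top\}$. For an interval $I$ of times, let $M_I$ be the average of $y_nz_n^\top$ over the $|I|-m$ indices with $n,n-m\in I$.

**Algorithm 1 (the estimate of [1]).** Apply Hybrid-I at rank $p$ to $\tilde M$. Let $\hat Q$ be the orthonormal factor of the $p$ selected columns.

**Algorithm 2 (split-sample RRQR).**

1. Cut the first half of the sample into $b=\lceil\log 2mK\rceil$ intervals of equal length, discarding any remainder. This gives $b$ estimates of each column of $M$.
2. For each column, keep the estimate that is the centre of the smallest ball containing more than half of the $b$ estimates. Call the resulting matrix $A$.
3. Apply Hybrid-I at rank $p$ to $A$, and let $S$ index the selected columns.
4. With $I$ the second half of the sample, let $\hat Q^{\rm split}$ be the orthonormal factor of $(M_I)_S$.

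**Algorithm 3 (QR recursion).**

1. Let $J=2\lceil\log N\rceil+1$. Take consecutive intervals $I_1,\dots,I_{J+1}$. The last three have length $\lfloor N/5\rfloor$, and the others have $|I_k|=\lfloor(2^{-k}+J^{-1})N/5\rfloor$.
2. Draw $W_0\in\mathbb R^{mK\times P}$ with independent standard normal entries.
3. For $k=1,\dots,J$ compute the thin QR decomposition $A_kW_{k-1}=W_kR_k$, where $A_k=M_{I_k}$ for odd $k$ and $A_k=M_{I_k}^\top$ for even $k$.
4. Form $\hat C=W_J^\top M_{I_{J+1}}W_{J-1}$. Let $\hat p$ count its singular values exceeding $\sigma_1(\hat C)/\log N$. Return the first $\hat p$ columns of $W_J$.

The products in Algorithm 3 are accumulated from terms such as $y_n(z_n^\top W_{k-1})$. It reads the data once, stores $O(mKP)$ numbers and never forms an autocovariance matrix.

## 3. Existing Algorithms

### 3.1 EVD Method

Lam, Yao and Bathia [3] take the leading eigenvectors $\hat Q^{EVD}$ of $\tilde M\tilde M^\top$. For general noise their rate is $K^\delta N^{-1/2}$ in the standard case, and their bound is at least of order $K/(\sigma\sqrt N)$ in both cases. This remains the benchmark in recent work of Zhao and Chen [7], who add lag-zero information when $\Sigma_\varepsilon$ has a known sparse support.

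Sharper results assume more about the noise. Lam and Yao [4] obtain them for independent sub-Gaussian noise entries. The rate $K^{\delta/2}N^{-1/2}$ follows from Han, Chen, Yang and Zhang [5] for Gaussian noise with bounded spectrum. Qiao, Wang, Yao and Zhang [6] prove it for a weighted estimate when the noise is a bounded linear transform of independent entries with four moments. They allow weak serial correlation of the noise, which we do not. Corollary 6.1 attains the same rate without independent entries, fourth moments or a bounded spectrum.

### 3.2 PCA Based and Recursive Methods

Cen, Yan and Cho [8] need no moments for independent elliptical data with bounded noise spectrum. In our notation their bound is $K^\delta N^{-1/2}+K^{\delta-1}$.

Algorithm 3 is a two-sided form of the block power method of Mitliagkas, Caramanis and Jain [13] and Hardt and Price [14]. Following a subspace through its tangent matrix is a standard device in that literature; see [15], and [16] for streaming PCA with Markov data. Our contribution here is the analysis for lagged covariances under two moments, including the order estimate.

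### 3.3 Pivoting Methods

The numbers $w_i(A)$ are the Kolmogorov widths of the set of columns of $A$. They are used to study greedy pivoting by Binev et al. [9] and Gilles [10]. The upper bound in Lemma 4.1 is akin to the maximal volume argument of Goreinov and Tyrtyshnikov [11]. Step 2 of Algorithm 2 is the metric median of means of Nemirovsky and Yudin; see [12].

## 4. RRQR Decomposition

Let $a_1,a_2,\dots$ be the columns of a permuted matrix $A\Pi$. Let $\gamma_i$ be the $i$th diagonal entry of its triangular factor, and $R_{11}$ the leading $i\times i$ block. Hybrid-I at rank $i$ halts when neither of its two steps changes $\Pi$ [2], that is, when

- **(H1)** $\gamma_i=\max_j\operatorname{dist}(a_j,\operatorname{span}\{a_1,\dots,a_{i-1}\})$;
- **(H2)** $\gamma_i\le\operatorname{dist}(a_k,\operatorname{span}\{a_j:j\le i,\ j\ne k\})$ for every $k\le i$.

If $R_{11}$ is invertible, the distance in (H2) is the reciprocal of the norm of row $k$ of $R_{11}^{-1}$. Hybrid-III at rank $i$ enforces these conditions at both $i$ and $i+1$.

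**Lemma 4.1.** Under (H1) and (H2), $w_i(A)\le\gamma_i\le i\,w_i(A)$.

*Proof.* Project all columns onto the span of the first $i-1$. The result has rank below $i$, so (H1) gives the left inequality.

Let $B$ attain $w_i(A)$. The first $i$ columns $b_k$ of $B\Pi$ are dependent, so $\sum_{k\le i}c_kb_k=0$ with $\max_k|c_k|=1$. Hence $\|\sum_{k\le i}c_ka_k\|\le i\,w_i(A)$. A column with $|c_k|=1$ is therefore within $i\,w_i(A)$ of the span of the other $i-1$, and (H2) applies. ∎

**Theorem 4.1.** Let $A$ be any matrix of the size of $M$, and let $d=\|A-M\|_c$. If Hybrid-I at rank $p$ gives $A_S=\hat QR_{11}$, then
$$D(\hat Q,Q)\le 2pd/\tau .$$
If $d\le\tau/2$, then every $K\times p$ matrix $E$ satisfies
$$\|ER_{11}^{-1}\|_F\le 2p\|E\|_c/\tau. \tag{4.1}$$

*Proof.* If $d>\tau/2$, the first claim follows from $D\le\sqrt p$. Otherwise Lemma 4.1 gives $\gamma_p\ge w_p(A)\ge\tau-d\ge\tau/2$. By (H2), $R_{11}$ is invertible and each row of its inverse has norm at most $2/\tau$. Writing $ER_{11}^{-1}$ as a sum of $p$ outer products gives (4.1). Finally,
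$$(I-QQ^\top)\hat Q=(I-QQ^\top)(A-M)_SR_{11}^{-1},$$
and (4.1) applies. ∎

## 5. Model Order

The ratio rule of [1] maximizes $r_i=(\gamma_i+\epsilon)/(\gamma_{i+1}+\epsilon)$ over $1\le i<P$. The two diagonal entries come from Hybrid-III at rank $i$, applied to $\tilde M$. The offset is $\epsilon=\|\tilde M\|_c/\sqrt{KN}$, where $\|\tilde M\|_c$ is the value of $\gamma_1$ at rank one.

We also consider the threshold rule $\min\{i\ge0:\gamma_{i+1}\le t_N\}$, with $\gamma_{i+1}$ computed by Hybrid-I at rank $i+1$.

**Theorem 5.1.** Assume (C1)–(C3).

1. If $\sqrt K\omega\ll t_N\le\tau/2$, the threshold rule returns $p$ with probability tending to one.
2. If $K^{3/2}\sqrt N\,\omega^2\ll\tau^2$, so does the ratio rule. For $q=4$ and $\sigma\ge cK^{1-\delta}$, it suffices that $N\gg K^{1+4\delta}\log^22K$.

The proof rests on the following lemma.

**Lemma 5.1.** Under (C2) and (C3), $\|\tilde M-M\|_c=O_P(\sqrt K\omega)$. Centering at $\bar y$ contributes only $O_P(\sqrt{K/N}\,\omega)$.

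*Proof.* By (A.1) of the Appendix,
$$\mathcal E\|y_{n+l}y_{n,j}\|^q\le(1+\Psi)\,\mathcal E\|y_n\|^q\,\mathcal E|y_{n,j}|^q\le CK^{q/2}.$$
Lemma A.1, applied to the $K$ columns at each lag, gives the bound without centering.

Centering changes column $j$ by three terms. Each is an average of the $y_n$ times an average of the $y_{n,j}$, over at least $N-m$ consecutive times. By Lemma A.1 the first average is $O_P(\sqrt{K/N})$, and the second is $O_P(\omega)$ uniformly in $j$. ∎

*Proof of Theorem 5.1.* Let $d=\|\tilde M-M\|_c$. Since $|w_i(\tilde M)-w_i(M)|\le d$, Lemma 4.1 gives
$$\tau-d\le\gamma_i\le\|M\|_c+d\quad(i\le p),\qquad \gamma_i\le i\,d\quad(i>p). \tag{5.1}$$
Part 1 follows from (5.1) and Lemma 5.1.

For part 2, note that $\sqrt N\omega\ge c$. The hypothesis thus implies $K\omega\ll\tau^2$, and then $\sqrt K\omega\ll\tau$ by (2.1). So $d\le\tau/2$ with probability tending to one. On this event $\tau/(2\sqrt{KN})\le\epsilon\le C/\sqrt N$. By (5.1),
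$$\frac1{r_p}=O_P\Big(\frac{\sqrt K\omega}{\tau}\Big),\qquad \max_{i<p}r_i=O_P\Big(\frac{\sqrt K}{\tau}\Big),\qquad \max_{i>p}r_i=O_P\Big(1+\frac{K\sqrt N\omega}{\tau}\Big).$$
Hence $\max_{i\ne p}r_i/r_p=o_P(1)$. For the last assertion use $\tau\ge cK^{1/2-\delta}$, and $\omega^2\asymp\log(2K)/N$ when $q=4$ and $N\ge K$. ∎

## 6. Perturbation Analysis of $\hat Q$

### 6.1 The Exact Rate of the RRQR Estimate

**Theorem 6.1.** Under (C1)–(C3), for arbitrary sequences $K$ and $p$, Algorithm 1 satisfies
$$D(\hat Q,Q)=O_P\Big(\frac{p\sqrt K\,\omega}{\tau}\Big)=O_P\Big(\frac{pK\omega}{\sigma}\Big).$$
For fixed $p$ and $\sigma\ge cK^{1-\delta}$, the error is $O_P(K^\delta\omega)$.

*Proof.* Combine Theorem 4.1, Lemma 5.1 and (2.1). ∎

The error in [1] is $\|\hat Q-Q\|_F$, where $Q$ is the orthonormal factor of $M_S$. For fixed $p$ and $\sqrt K\omega\ll\tau$, it obeys the same bound. Indeed, $Q$ is also the orthonormal factor of $M_SR_{11}^{-1}=\hat Q-(\tilde M-M)_SR_{11}^{-1}$. Now use (4.1) and the fact that Gram–Schmidt is Lipschitz near orthonormal frames, with a constant depending only on $p$.

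The examples below use the **sign chain**: the stationary symmetric Markov chain $x_n\in\{\pm1\}$ with $\mathcal E\{x_{n+1}\mid x_n\}=x_n/2$. It has $\psi(k)=2^{-k}$. The bound $\psi(k)\le2^{-k}$ persists when we adjoin variables that, given the chain, are independent over $n$ with laws depending only on $x_n$.

**Theorem 6.2.** Fix $q\ge2$ and $0\le\delta<1$, and let $K,N\to\infty$ in any manner. There are models satisfying (C1)–(C3), with $p=m=1$, $\|H\|^2\asymp\sigma\asymp K^{1-\delta}$ and noise independent of the factor, in which
$$\liminf\Pr\big\{D(\hat Q,Q)\ge c\min(1,K^\delta\omega)\big\}\ge1/10 .$$

*Proof.* Let $x_n$ be the sign chain, and let
$$y_n=hx_n+gs_n+\eta\xi_n,\qquad h=\eta K^{-\delta/2}\mathbf 1 .$$
Here $g$ is the indicator of the first $\lfloor K/2\rfloor$ coordinates, and the constant $\eta\in(0,1]$ is chosen below. The $s_n$ are independent random signs, the $\xi_{n,j}$ are i.i.d., and the three processes are independent.

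If the first term of $\omega$ is the larger, take $\xi_{n,j}$ standard normal. Otherwise let it equal $\pm(KN)^{1/q}$ with probability $1/(2KN)$ each, and zero otherwise. Conditions (C1)–(C3) hold in both cases, and $M=hh^\top/2$.

Write $\operatorname{av}$ for the average over $1\le n<N$, and put $\zeta_j=\operatorname{av}(s_{n+1}\xi_{n,j})$. By symmetry the $K(N-1)$ products in these averages are i.i.d. with the law of $\xi_{n,j}$. For large $N$,
$$\Pr\{\max_j\zeta_j\ge\omega/2\}\ge1/6. \tag{6.1}$$
In the normal case this follows from the size of a Gaussian maximum. In the other case, the probability that exactly one product is nonzero, and that it is positive, tends to $1/(2e)>1/6$.

Before centering, column $j$ of $\tilde M$ equals
$$\operatorname{av}\{y_{n+1}(h_jx_n+g_js_n)\}+\eta\zeta_jg+\eta^2\operatorname{av}\{(K^{-\delta/2}x_{n+1}\mathbf 1+\xi_{n+1})\xi_{n,j}\}.$$
The first term takes only two values as $j$ varies. Both are within $O_P(\sqrt{K/N})=o_P(\sqrt K\omega)$ of $\mu=\frac12\eta^2K^{-\delta}\mathbf 1$. The last average does not involve $\eta$, and Lemma A.1 bounds it by $O_P(\sqrt K\omega)$ uniformly in $j$. Centering contributes $o_P(\sqrt K\omega)$.

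Thus there is a constant $a\ge1$, independent of $\eta$, with the following property. For large $N$, with probability at least $1/10$, the event in (6.1) occurs and every column satisfies
$$\Big\|\tilde M(:,j)-\mu-Z_j\frac{g}{\|g\|}\Big\|\le r\triangleq a\eta^2\sqrt K\omega,\qquad Z_j\triangleq\eta\zeta_j\|g\| .$$
On this event $Z_*=\max_jZ_j\ge\eta\sqrt K\omega/4$. Choose $\eta=1/(80a)$, so that $r\le Z_*/20$.

The angle between $g$ and $\mathbf 1$ has sine and cosine at least $1/2$. Some column therefore has length at least $\|\mu\|+Z_*/2-r$. By (H1) the selected column $\hat\jmath$ is a longest one, so
$$Z\triangleq|Z_{\hat\jmath}|\ge Z_*/2-2r\ge\tfrac25Z_*\ge8r .$$
Consequently
$$D(\hat Q,Q)\ge\frac{Z/2-r}{\|\mu\|+Z+r}\ge c\min\Big(1,\frac{Z_*}{\|\mu\|}\Big)\ge c\min(1,K^\delta\omega).\qquad∎$$

With four moments and $K\to\infty$, the estimate of [1] is therefore consistent throughout the standard class if and only if
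$$N\gg K^{2\delta}\log K+K^{(1+4\delta)/3}.$$
In particular, it does not attain the optimistic rate in general.

### 6.2 Convergence Analysis of the Split-Sample Estimate

**Lemma 6.1.** Assume (C2) and finite variances. Let $\mathcal H$ be generated by the observations preceding an interval $I$, together with any randomness independent of the series. For $\mathcal H$-measurable matrices $X$ and $Y$,
$$\mathcal E\{\|X^\top(M_I-M)Y\|_F^2\mid\mathcal H\}\le\frac{C}{|I|-m}\operatorname{tr}(X^\top\Gamma X)\operatorname{tr}(Y^\top\Gamma'Y).$$

*Proof.* For fixed vectors $u,v$ put $\xi_n=(u^\top y_n)(v^\top z_n)$. The two factors involve disjoint times, so (A.1) gives
$$\mathcal E\xi_n^2\le(1+\Psi)\,m\,(u^\top\Gamma u)(v^\top\Gamma'v).$$
It also gives $|\operatorname{cov}(\xi_0,\xi_k)|\le\psi(k-m)\mathcal E\xi_0^2$ for $k>m$. Summing covariances proves the unconditional bound for $u,v$. Conditioning on $\mathcal H$ costs at most a factor $1+\Psi$.

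The conditional second moment is a polynomial in $(u,v)$. The bound therefore holds almost surely for all $u,v$ at once, and so for $\mathcal H$-measurable vectors. Sum over the columns of $X$ and $Y$. ∎

**Theorem 6.3.** Assume (C1)–(C3) with $q=2$, and $K\log 2K\ll N\tau^2$. Then
$$D(\hat Q^{\rm split},Q)=O_P\Big(\frac1\tau\sqrt{\frac KN}\Big).$$

*Proof.* By (2.1), $b\ll N$. Put $r=t\sqrt{Kb/N}$, with $t$ a large constant. By Lemma 6.1, each of the $b$ estimates of a given column errs by more than $r$ with probability at most $C/t^2$, conditionally on the earlier intervals. The probability that at least half of them do so, for some column, is at most
$$mK\,2^b(C/t^2)^{b/2}\le(2e\sqrt C/t)^b\le 2e\sqrt C/t .$$
Outside this event, each chosen ball has radius at most $2r$ and contains an estimate with error at most $r$. Hence $\|A-M\|_c\le3r$. We conclude that $\|A-M\|_c=O_P(\sqrt{Kb/N})=o_P(\tau)$.

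Let $E=(M_I-M)_S$. Since $S$ depends only on the first half of the sample, Lemma 6.1 gives $\|E\|_F=O_P(\sqrt{K/N})$. Let $R_{11}$ be the triangular factor of $A_S$, and put $G=(M_I)_SR_{11}^{-1}$. By (4.1), $G$ is within $o_P(1)$ of the orthonormal matrix $A_SR_{11}^{-1}$. Therefore
$$D(\hat Q^{\rm split},Q)\le\frac{\|(I-QQ^\top)G\|_F}{\sigma_p(G)}\le\frac{\|ER_{11}^{-1}\|_F}{1-o_P(1)},$$
and (4.1) finishes the proof. ∎

The inequalities (5.1) also hold for $A$. If $p$ is unknown, the threshold rule applied to $A$ is thus consistent whenever $\sqrt{Kb/N}\ll t_N\le\tau/2$.

### 6.3 Convergence Analysis of the QR Recursion

Let $M=U\Lambda V^\top$ be a thin singular value decomposition, and define
$$\nu\triangleq\max\{\operatorname{tr}(\Lambda^{-1}U^\top\Gamma U),\ \operatorname{tr}(\Lambda^{-1}V^\top\Gamma'V)\}.$$
This compares variance with autocovariance along the singular directions. We have $m^{-1/2}\le\nu\le p\|\Gamma\|/\sigma$, the left inequality by Cauchy–Schwarz.

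**Theorem 6.4.** Assume (C1), (C2), finite variances and
$$\frac{\nu\operatorname{tr}\Gamma}{N\sigma}\to0,\qquad\frac{\|\Gamma\|_F\log N}{\sigma\sqrt N}\to0. \tag{6.2}$$
Then the first $p$ columns $\hat Q^{\rm rec}$ of $W_J$ satisfy
$$D(\hat Q^{\rm rec},Q)=O_P\Big(\sqrt{\frac{\nu\operatorname{tr}\Sigma_\varepsilon}{N\sigma}}\Big).$$
If also $\sigma_1(M)=O(\sigma)$, then $\Pr\{\hat p=p\}\to1$.

*Proof.* Let $(E_k,\Gamma_k)$ equal $(U,\Gamma)$ for odd $k$ and $(V,\Gamma')$ for even $k$. Write
$$A_k=E_k\Lambda E_{k-1}^\top+\Delta_k,\qquad Z_k=I-E_kE_k^\top .$$
For large $N$, $B_k\triangleq|I_k|-m\ge cN(2^{-k}+J^{-1})$. Let $W_k^\circ$ be the first $p$ columns of $W_k$. Since $R_k$ is triangular, $\mathcal R(W_k^\circ)=\mathcal R(A_kW_{k-1}^\circ)$ whenever the latter has dimension $p$.

*Step 1: a normalized basis.* We construct bases $X_k$ of $\mathcal R(W_k^\circ)$ with $E_k^\top X_k=\Lambda^{-1/2}$, and follow $v_k=\operatorname{tr}(X_k^\top\Gamma_kX_k)$.

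Start with $X_0=W_0^\circ(V^\top W_0^\circ)^{-1}\Lambda^{-1/2}$. Since $V^\top W_0^\circ$ is a standard normal $p\times p$ matrix, $v_0=O_P(\operatorname{tr}\Gamma/\sigma)$. Fix a large $t$ and let $\Omega_0=\{v_0\le t\operatorname{tr}\Gamma/\sigma\}$. Its probability tends to one as $t\to\infty$, uniformly in $N$.

On $\Omega_{k-1}$ put $F_k=\Lambda^{-1/2}E_k^\top\Delta_kX_{k-1}$, and let $\Omega_k=\Omega_{k-1}\cap\{\|F_k\|\le1/2\}$. We have $E_k^\top A_kX_{k-1}=\Lambda^{1/2}(I+F_k)$. On $\Omega_k$ we may therefore take
$$X_k=A_kX_{k-1}(I+F_k)^{-1}\Lambda^{-1}=(E_k+T_k)\Lambda^{-1/2},\qquad T_k=Z_k\Delta_kX_{k-1}(I+F_k)^{-1}\Lambda^{-1/2}. \tag{6.3}$$

*Step 2: contraction.* On $\Omega_k$, (6.3) gives
$$v_k\le2\nu+8\sigma^{-2}\|\Gamma_k^{1/2}Z_k\Delta_kX_{k-1}\|_F^2 .$$
Let $\bar v_k=\mathcal E\{v_k1_{\Omega_k}\}$. Note that $\operatorname{tr}(\Gamma_kZ_k\Gamma_kZ_k)\le m\|\Gamma\|_F^2$. Lemma 6.1 and (6.2) give, for large $N$ and all $k\le J$,
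$$\bar v_k\le2\nu+\frac{C\|\Gamma\|_F^2}{B_k\sigma^2}\bar v_{k-1}\le2\nu+\frac{\bar v_{k-1}}8 .$$
Hence
$$\bar v_k\le3\nu+8^{-k}t\operatorname{tr}\Gamma/\sigma. \tag{6.4}$$

*Step 3: the construction succeeds.* Apply Lemma 6.1 to $F_k$, followed by Markov's inequality and (6.4):
$$\Pr(\Omega_0\setminus\Omega_J)\le\sum_{k=1}^J\frac{C\nu\bar v_{k-1}}{B_k}\le C\Big(\frac{J^2\nu^2}N+\frac{t\nu\operatorname{tr}\Gamma}{N\sigma}\Big).$$
This tends to zero by (6.2) and $\nu\le p\|\Gamma\|_F/\sigma$.

*Step 4: the last two iterates.* Let $k\in\{J-1,J\}$. Then $B_k\ge cN$ and $8^{-(k-1)}\le1/N$. Also $\operatorname{tr}\Gamma/(N\sigma)=o(1/\nu)=o(\nu)$. So (6.4) gives $\bar v_{k-1}\le4\nu$ for large $N$. By (6.3) and Lemma 6.1,
$$\mathcal E\{\|T_k\|_F^21_{\Omega_k}\}\le\frac{C\nu\operatorname{tr}(Z_k\Gamma_kZ_k)}{N\sigma}.$$
Since $E_k^\top T_k=0$, we have $D(W_k^\circ,E_k)\le\|T_k\|_F$. For $k=J$ the trace is at most $\operatorname{tr}\Sigma_\varepsilon$, because $Z_Jy_n=Z_J\varepsilon_n$. As $t$ was arbitrary, the rate follows. For both values of $k$ the trace is at most $m\operatorname{tr}\Gamma$, so $D(W_k^\circ,E_k)=o_P(1)$.

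*Step 5: the order.* The matrix $W_J^\top MW_{J-1}$ has rank at most $p$ and norm $O(\sigma)$. By Step 4, its leading $p\times p$ block has least singular value at least $(1-o_P(1))\sigma$. By Lemma 6.1, $\hat C$ differs from this matrix by $O_P(\|\Gamma\|/\sqrt N)=o_P(\sigma/\log N)$. Weyl's inequality shows that exactly $p$ singular values pass the threshold, with probability tending to one. ∎

**Corollary 6.1.** Assume (C1)–(C3) with $q=2$, factors of bounded variance, and $\|H\|^2\asymp\sigma\asymp K^{1-\delta}$. Suppose $\|\Sigma_\varepsilon\|=O(K^{1-\delta-\eta})$ for some fixed $\eta>0$. If $N\gg K^\delta$, then
$$\Pr\{\hat p=p\}\to1,\qquad D(\hat Q^{\rm rec},Q)=O_P(K^{\delta/2}N^{-1/2}).$$

*Proof.* We have $\Gamma\preceq2H\mathcal E\{x_nx_n^\top\}H^\top+2\Sigma_\varepsilon$. So $\|\Gamma\|=O(\sigma)$, which gives $\nu=O(1)$ and $\sigma_1(M)=O(\sigma)$. Both $\operatorname{tr}\Gamma$ and $\operatorname{tr}\Sigma_\varepsilon$ are $O(K)$. From $\|\Sigma_\varepsilon\|_F^2\le\|\Sigma_\varepsilon\|\operatorname{tr}\Sigma_\varepsilon$ we get
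$$\|\Gamma\|_F^2/\sigma^2=O(1+K^{\delta-\eta})=O(N^{1-c}).$$
Thus (6.2) holds. ∎

## 7. Optimality and Comparison with the EVD Method

**Theorem 7.1.** Let $0<\rho\le1/8$ and $1\le k\le K/2$. There are two models satisfying (C1)–(C3) for every $q$, with $p=m=1$, $\|H\|^2\asymp\sigma\asymp\rho^2k$ and $\tau\asymp\rho^2\sqrt k$, such that every estimate $\check Q$ satisfies
$$\Pr\Big\{D(\check Q,Q)\ge c\min\Big(1,\frac1\tau\sqrt{\frac KN}\Big)\Big\}\ge\frac13$$
under at least one of them.

*Proof.* Let $x_n$ be the sign chain and let $0\le\theta\le\rho$. Given the chain, draw independent pairs $(s_n,t_n)\in\{\pm1\}^2$ with probabilities
$$\tfrac14\big(1+x_n\beta^\theta(s,t)\big),\qquad\beta^\theta(s,t)=\rho s+\theta t .$$
Let $y_n$ consist of $k$ copies of $s_n$ followed by $K-k$ copies of $t_n$. Then $\mathcal E\{y_n\mid x\}=h_\theta x_n$ with $h_\theta=(\rho\mathbf 1_k^\top,\theta\mathbf 1_{K-k}^\top)^\top$. Conditions (C1)–(C3) hold with $\varepsilon_n=y_n-h_\theta x_n$, and $M=h_\theta h_\theta^\top/2$.

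We compare the parameter $0$ with $\theta=\min\{\rho\sqrt{k/K},\,1/(10\rho\sqrt N)\}$. In both models $\|h\|^2\in[\rho^2k,2\rho^2k]$ and $\tau=\rho\|h\|/2$. The distance between their loading spaces is at least
$$\frac{\theta\sqrt K}{2\rho\sqrt k}\ge c\min\Big(1,\frac1\tau\sqrt{\frac KN}\Big).$$

Let $\pi_n^\theta$ be the conditional mean of $x_n$ given the first $n-1$ pairs. The next pair has conditional probabilities $(1+\pi_n^\theta\beta^\theta)/4$. With $\beta_n^\theta=\beta^\theta(s_n,t_n)$, Bayes' rule gives
$$\pi_1^\theta=0,\qquad\pi_{n+1}^\theta=\frac12\,\frac{\pi_n^\theta+\beta_n^\theta}{1+\pi_n^\theta\beta_n^\theta}.$$
Since $|\beta^\theta|\le2\rho$, induction gives $|\pi_n^\theta|\le2\rho\le1/4$. On $[-\frac14,\frac14]^2$ both partial derivatives of the update are at most $3/5$ in absolute value. So $|\pi_n^\theta-\pi_n^0|\le3\theta/2$ along every history, and
$$|\pi_n^\theta\beta^\theta-\pi_n^0\beta^0|\le\tfrac72\rho\theta .$$
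Each conditional $\chi^2$ divergence is therefore at most $14\rho^2\theta^2$. By the chain rule, the Kullback–Leibler divergence between the two samples is at most $0.14$. By Pinsker's inequality, their total variation distance is below $1/3$. Le Cam's two-point argument [19] completes the proof. ∎

Keep $\rho^2k\asymp K^{1-\delta}$ and let $k$ range from order $K^{1-\delta}$ to order $K$. Then $\tau$ takes every order between $K^{1/2-\delta}$ and $K^{(1-\delta)/2}$. So Algorithm 2 is minimax optimal at every level of $\tau$, under the growth condition of Theorem 6.3. Algorithm 1 is optimal up to $\sqrt{\log 2K}$ when $K\le N^{q/2-1}$.

The rate in Corollary 6.1 is also optimal, by a standard argument (compare the lower bounds in [5]). Take $N(0,I)$ noise, $H=h$ and the sign chain, and reveal the $x_n$. The vectors $x_ny_n$ are then i.i.d. $N(h,I)$. Let half the entries of $h$ equal $K^{-\delta/2}$ and let the rest be $\pm cN^{-1/2}$. Fano's inequality over a packing of these sign patterns [19] gives the lower bound $cK^{\delta/2}N^{-1/2}$.

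A comparison of upper bounds does not show that one estimate is better than another. The next example gives an actual separation.

**Example 7.1.** Let $p=m=1$, $0<\delta<1$, $K\to\infty$ and
$$y_n=hx_n+gs_n+\xi_n .$$
Here $x_n$ is the sign chain, the $s_n$ are i.i.d. signs, the $\xi_n$ are i.i.d. $N(0,I)$, and the three processes are independent. The vectors $h$ and $g$ are indicators of disjoint sets of sizes $k\asymp K^{1-\delta}$ and $k'\le K/2$. If $K/k\ll N\ll Kk'/k^2$, then $D(\hat Q^{EVD},Q)\to1$ in probability.

*Proof.* For a fixed unit vector $u$, centering changes $u^\top\tilde M$ by $O_P(\sqrt{K\,u^\top\Gamma u}/N)$, which is negligible below. By Lemma 6.1,
$$\|Q^\top\tilde M\|\le k/2+O_P(\sqrt{kK/N})=O_P(k).$$
Now take $u=g/\|g\|$. For large $K$, at least $K/4$ coordinates lie outside both supports. Given the series $u^\top y_n$, the corresponding entries of the uncentered $u^\top\tilde M$ are i.i.d. centered normal. Their variance has order $k'/N$ with probability tending to one. Hence $\|\tilde M\|\ge c\sqrt{Kk'/N}\gg k$ with probability tending to one. Since $\hat Q^{EVD}$ is the leading left singular vector of $\tilde M$,
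$$|Q^\top\hat Q^{EVD}|\le\|Q^\top\tilde M\|/\|\tilde M\|=o_P(1).\qquad∎$$

In this example $\tau=\sqrt k/2$, $\sigma=k/2$, $\nu\le4$ and $\|\Gamma\|_F\le k+k'+\sqrt K$. Condition (C3) holds for every $q$. The EVD estimate fails in both of the following ranges.

- Let $k'=\lfloor K/2\rfloor$ and $K^\delta\log K\ll N\ll K^{2\delta}$. Algorithm 1 is consistent, and Algorithm 2 has error $O_P(K^{\delta/2}N^{-1/2})$.
- Let $k'\asymp K^{1-\delta/2}$ and $K^\delta\log^2K\ll N\ll K^{3\delta/2}$. The same conclusions hold, and Algorithm 3 also has error $O_P(K^{\delta/2}N^{-1/2})$.

## 8. Conclusion and Discussion

The worst case rate of the RRQR estimate is $\min(1,K^\delta\omega)$. Its advantage over EVD, anticipated in [1], is real when a few series carry each factor and the noise is strongly correlated across series. Separating selection from estimation gives the minimax rate in terms of $\tau$. The QR recursion gives $K^{\delta/2}N^{-1/2}$ in one pass, including for loadings spread over all series.

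Two questions remain open here. The models in Theorem 6.2 have a large noise eigenvalue, so the exact rate of Algorithm 1 under a bounded noise spectrum may be smaller. We have also not shown that the logarithms in the growth conditions of Theorems 6.3 and 6.4 are needed.

## Appendix: Mixing Properties

Let $\mathcal F_n$ be the past of a process up to time $n$. The coefficient $\psi(k)$ is the supremum of $|\Pr(B\mid A)/\Pr(B)-1|$ over events of positive probability, with $A\in\mathcal F_n$ and $B$ determined by times from $n+k$ on. Approximation by simple functions shows that an integrable random vector $Z$ determined by those later times satisfies
$$\|\mathcal E\{Z\mid\mathcal F_n\}-\mathcal EZ\|\le\psi(k)\,\mathcal E\|Z\|\quad\text{almost surely}. \tag{A.1}$$

We use the following inequality of Pinelis [17, Theorem 3.1]. Let $d_i$ be bounded martingale differences in a Hilbert space, let $\lambda>0$, and write $\mathcal E_{i-1}$ for expectation given the past. If $\sum_i\mathcal E_{i-1}\{e^{\lambda\|d_i\|}-1-\lambda\|d_i\|\}\le v$ almost surely, then
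$$\Pr\Big\{\Big\|\sum_id_i\Big\|\ge x\Big\}\le2e^{-\lambda x+v}. \tag{A.2}$$
The next lemma combines Gordin's martingale approximation with Fuk–Nagaev truncation.

**Lemma A.1.** Let $\{u_n\}$ be strictly stationary with $\sum_k\psi(k)\le\Psi$. For $j\le L$, let $\xi_n^{(j)}=f_j(u_n,\dots,u_{n+m})$ be centered random vectors with $\mathcal E\|\xi_n^{(j)}\|^q\le1$. Uniformly in their dimension,
$$\max_{j\le L}\Big\|\sum_{n=1}^N\xi_n^{(j)}\Big\|=O_P\big(\sqrt{N\log2L}+(LN)^{1/q}\big).$$

*Proof.* It suffices to treat each residue class of $n$ modulo $m+1$. Within a class, and for fixed $j$, the terms $\xi_1,\xi_2,\dots$ depend on disjoint consecutive windows. Let $\mathcal E_i$ condition on the past up to the end of window $i$, and put $g_i=\sum_{k\ge1}\mathcal E_i\xi_{i+k}$.

By (A.1), $\|g_i\|\le\Psi$. The vectors $d_i=\xi_i+g_i-g_{i-1}$ are martingale differences with $\mathcal E_{i-1}\|d_i\|^q\le C$, and their sum is within $2\Psi$ of $\sum_i\xi_i$. After rescaling we may assume $C=1$.

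Let $a\ge2$ and $t=a(LN)^{1/q}$. Except with probability $a^{-q}$, we have $\|d_i\|\le t$ for all $i$ and $j$. Let $d_i'$ be $d_i1\{\|d_i\|\le t\}$ minus its conditional mean. On the event just described, the sums of the $d_i$ and of the $d_i'$ differ by at most $Nt^{1-q}\le t$. Moreover,
$$\|d_i'\|\le2t,\qquad\mathcal E_{i-1}\|d_i'\|^2\le1,\qquad\mathcal E_{i-1}\|d_i'\|^q\le2^q .$$

Put $\ell=\log2L$ and $\lambda=\min\{\sqrt{\ell/N},\,\ell/(4t)\}$. Since $e^u-1-u\le u^2+u^qe^u$ for $u\ge0$, (A.2) applies to the $d_i'$ with
$$v=N\lambda^2+N(2\lambda)^qe^{2\lambda t}\le\ell+\ell^q\sqrt{2/L}\le\ell+C .$$
Take $x=a\ell/\lambda\le a(\sqrt{N\ell}+4t)$. A union bound over $j$ gives failure probability at most $C(2L)^{2-a}\le C2^{2-a}$. Let $a\to\infty$. ∎

**The $\alpha$-mixing alternative.** The thesis also allows $\alpha(k)=O(k^{-5})$ with twelve moments, again read uniformly in $K$. In that case Theorem 6.1 holds with $\omega$ replaced by
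$$\omega'=K^{1/r}N^{-1/2}+(KN)^{11/36}/N,\qquad\text{for any fixed }r>2 .$$

To see this, we use Rio's inequality [18, Chapter 6]. Let $S$ be a sum of $N$ centered real variables with bounded moments of order $s>2$ and $\alpha(k)=O(k^{-a})$. Let $v$ be the sum of the absolute values of all their covariances. Then
$$\Pr\{|S|\ge4x\}\le4\big(1+x^2/(rv)\big)^{-r/2}+CNr^{-1}(r/x)^{(a+1)s/(a+s)}.$$

For a sum of the centered products $y_{n+l,i}y_{n,j}$ we have $a=5$, $s=6$ and $v=O(N)$. Its tail is therefore at most $T(x)=C\{(\sqrt N/x)^r+Nx^{-36/11}\}$, and integration gives $\mathcal E\{S^21\{|S|>x\}\}\le Cx^2T(x)$. By Markov's inequality, a column of $K$ such sums has squared norm above $2Kx^2$ with probability at most $CT(x)$.

A union bound, with centering handled as in Lemma 5.1, gives $\|\tilde M-M\|_c=O_P(\sqrt K\omega')$. Theorem 4.1 then applies. For $N\ge K^{1+\delta}$ and large $r$, the resulting bound again improves (1.1) by a power of $K$. We do not claim that $\omega'$ is sharp.

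## References

1. Immanuel David Rajan M, *A QR Decomposition Approach to Factor Modelling: A Thesis Report*, arXiv:1811.11302. Journal version: Signal Processing 132 (2017), 19–28.
2. S. Chandrasekaran and I. Ipsen, On rank-revealing factorisations, SIAM J. Matrix Anal. Appl. 15 (1994).
3. C. Lam, Q. Yao and N. Bathia, Estimation of latent factors for high-dimensional time series, Biometrika 98 (2011).
4. C. Lam and Q. Yao, Factor modeling for high-dimensional time series: inference for the number of factors, Ann. Statist. 40 (2012).
5. Y. Han, R. Chen, D. Yang and C.-H. Zhang, Tensor factor model estimation by iterative projection, arXiv:2006.02611.
6. X. Qiao, Z. Wang, Q. Yao and B. Zhang, Weight-calibrated estimation for factor models of high-dimensional time series, arXiv:2505.01357.
7. D. Zhao and J. Chen, Factor model estimation for high-dimensional time series with heteroskedastic noise, arXiv:2610.00766.
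8. Z. Cen, H. Yan and H. Cho, Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints, arXiv:2611.10358.
9. P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk, Convergence rates for greedy algorithms in reduced basis methods, SIAM J. Math. Anal. 43 (2011).
10. M. A. Gilles, Convergence rates for pivoted QR and LU, arXiv:2607.26863.
11. S. Goreinov and E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, Contemp. Math. 280 (2001).
12. D. Hsu and S. Sabato, Loss minimization and parameter estimation with heavy tails, J. Mach. Learn. Res. 17 (2016).
13. I. Mitliagkas, C. Caramanis and P. Jain, Memory limited, streaming PCA, NIPS 2013.
14. M. Hardt and E. Price, The noisy power method: a meta algorithm with applications, NIPS 2014.
15. D. Huang, J. Niles-Weed and R. Ward, Streaming k-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates, arXiv:2102.03646.
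16. S. Kumar and P. Sarkar, Streaming PCA for Markovian data, arXiv:2305.02456.
17. I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994).
18. E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, 2017.
19. A. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009, Chapter 2.
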